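# Nearly Tight Worst-Case Guarantees for Virtual Nesting Controls Under Ranked Customer Preferences

Claude

*Autonomous unpublished manuscript*

We study how much revenue a firm gives up by controlling a network with virtual nesting, that is, with fixed protection levels that each leg enforces on its own. Demand follows the sample path model of van Ryzin and Vulcano (2008): quantities are divisible, customers have preference lists that the firm does not see, and the joint distribution of the customers is arbitrary. Suppose fares lie in $[1,\rho]$, each product uses at most $L$ legs, and each leg serves at most $d$ products, where $2\le\rho\le d$ and $2\le L\le d$.

We show that, for every network and demand distribution, the best protection levels earn the expected hindsight revenue to within a factor $O(\log\rho\cdot\min\{L,\log L\log d\})$. It suffices to rank products by total fare, provided that the highest fare may also be limited. Random levels chosen without any demand information attain the bound in expectation. We then show that this order is correct in the worst case up to a factor $O((\log\log d)^4)$, even if the firm knows the distribution and optimizes the indexing over any number of virtual classes. Without substitution, the order is $\min\{L\log\rho,\log(\rho L)\log d\}$, to the same accuracy. On some networks, a bid-price control that ignores the demand distribution earns $\Omega(\log d/(\log\log d)^2)$ times as much as every virtual nesting control.

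*Key words:* choice behavior; network revenue management; virtual nesting; bid prices; competitive analysis

## 1. Introduction

Network revenue management relies mainly on two kinds of capacity control. A bid-price control adds up prices along an itinerary and compares the sum with the fare. A virtual nesting control assigns each product to a class on each of its legs and sells it only if all of these classes are open (Smith et al. 1992, Williamson 1992). The second architecture looks much weaker. A leg sees only its own sales, and under fixed protection levels a closed product never reopens.

Its advantage is that it can be tuned by simulation. Building on Bertsimas and de Boer (2005), van Ryzin and Vulcano (2008) compute locally optimal protection levels for an essentially arbitrary random sequence of customers with ranked preferences. They accept the restriction to virtual nesting in return for this generality, and they expressly leave aside whether the result is near optimal. This paper determines the worst-case cost of that restriction in their demand model, up to doubly logarithmic factors.

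Existing guarantees mostly concern other controls or narrower demand models. Gallego et al. (2004) and Liu and van Ryzin (2008) analyze a choice-based linear program that is asymptotically exact for independent arrivals. Barbier et al. (2020) study a version in which products cannot reopen. Ma et al. (2020) give a dynamic policy within a factor $L+1$ of optimal for independent arrivals, and Jiang (2023) obtains this factor for Markovian arrivals.

Distribution-free results are closer to ours. For a single leg without substitution, Ball and Queyranne (2009) show that nested controls attain the best possible ratio to the hindsight revenue, which is at most $1+\ln\rho$. Golrezaei et al. (2014) and Ma and Simchi-Levi (2020) allow choice among single-resource products when each customer's type is observed. On networks, the ratio $O(\log(\rho L))$ follows from Awerbuch et al. (1993) and Buchbinder and Naor (2009), and Tröbst and Udwani (2024) find the sharp asymptotic constant for equal fares. These network algorithms all add prices across legs. Yang et al. (2021) also study a rule that tests each resource separately, and its ratio is polynomial in the spread of values and capacities. For virtual nesting, the best bound we can extract from known arguments is $(L+1)(1+\ln\rho)$.

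Our first result is that the factor $L$ can be replaced by $O(\log L\log d)$ when $L\le d$, with no communication among legs. The idea is to randomize the protection levels so that the *hazard rates* of closure add along an itinerary. With equal fares, the policy withholds a random amount of each leg's capacity and sells the rest first come, first served.

Our second result is a nearly matching lower bound for all indexings and all protection levels. The table gives the worst-case ratios of hindsight revenue to earned revenue when $\rho$ and $L$ lie between $2$ and $d$.

| Control | No substitution | Preference lists |
|---|---|---|
| Best virtual nesting, tight up to $(\log\log d)^4$ | $\min\{L\log\rho,\ \log(\rho L)\log d\}$ | $\log\rho\cdot\min\{L,\ \log L\log d\}$ |
| Bid prices, with unit requests and large capacities | $O(\log(\rho L))$ (known) | $O(\log(\rho L))$, with a random fare floor |

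Thus the logarithms of $\rho$ and $L$ add under bid prices, whereas under virtual nesting with choice they multiply, and a third logarithm appears. Moreover, no indexing scheme improves on total-fare indexing by more than doubly logarithmic factors in the worst case.

Several tools are borrowed. Exponential prices are due to Awerbuch et al. (1993). Multiplying survival probabilities in order to add link prices is the idea of random exponential marking in congestion control (Athuraliya et al. 2001). Random thresholds are used to round fractional solutions in online set cover, where a product of logarithms also arises (Alon et al. 2009, Buchbinder and Naor 2009). The random fare floor is the price-skimming distribution of Eren and Maglaras (2010); related floor bounds for assortments appear in Aouad et al. (2018) and Berbeglia and Joret (2020). The lower bound uses the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

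We formulate the problem in §2 and prove the guarantee in §3. Section 4 constructs the worst-case examples, and §5 concludes. The appendices contain the technical lemmas.

### 1.1. Notation

We write $a^+=\max\{a,0\}$ and use $\mathbf I\{\cdot\}$ for an indicator. The relation $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$. Entropy $\operatorname{Ent}(\cdot)$ and mutual information $I(\cdot\,;\cdot)$ use natural logarithms.

## 2. Model Formulation

There are $m$ legs with capacities $x_i>0$, and $n$ products. Product $j$ has fare $r_j\in[1,\rho]$ and uses one unit of each leg in a nonempty set $A_j$, with $|A_j|\le L$. Each leg is used by at most $d$ products. The *load* $w_i$ is the capacity sold so far on leg $i$.

### 2.1. Virtual Nesting Policy

A policy $\pi$ assigns product $j$ a class $c_i(j)$ on each leg $i\in A_j$ and fixes protection levels $0=y_{i0}\le y_{i1}\le\cdots\le x_i$. The levels stay constant during booking (theft nesting). Define the *limits* $b_{ij}=x_i-y_{i,c_i(j)-1}$. Product $j$ is *open* if
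$$w_i<b_{ij}\quad\text{for all }i\in A_j.$$

Classes may be empty, so every array of limits $b_{ij}\in[0,x_i]$ describes a policy. In the *fare indexing*, class 1 is empty, and classes $2,3,\ldots$ contain the distinct fares in decreasing order. Its policies are the arrays that are nondecreasing functions of the fare on each leg.

### 2.2. Demand Model

A sample path is a finite sequence $\omega=((l_1,q_1),\ldots,(l_T,q_T))$. Customer $t$ wants a quantity $q_t>0$ and has an ordered list $l_t$ of acceptable products. She buys each product in turn until it closes or her quantity is met. We view these purchases as a continuous flow. There is *no substitution* if every list has one entry. The distribution of $\omega$ is arbitrary.

Loads never decrease. Hence, if a product is open at the end, every customer who listed it was fully served.

### 2.3. Sample Path Revenues

Let $R(\pi,\omega)$ be the revenue of $\pi$, and let $g(\pi)=\mathrm E[R(\pi,\omega)]$. The *hindsight revenue* is
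$$H(\omega)=\max_{z\ge0}\Big\{\sum_t\sum_{j\in l_t}r_jz_{tj}:\ \sum_{j\in l_t}z_{tj}\le q_t\ \ \forall t,\quad \sum_t\sum_{j\in l_t:\,i\in A_j}z_{tj}\le x_i\ \ \forall i\Big\}.\tag{1}$$
It bounds the revenue of every policy, including the optimal dynamic one.

The *loss factor* of a network and demand distribution with $\mathrm E[H]>0$ is $\mathrm E[H]/\sup_\pi g(\pi)$, where $\pi$ ranges over all virtual nesting policies. Let $\Gamma(\rho,L,d)$ be the supremum of the loss factor over all networks and distributions with the given parameters. Let $\Gamma_0(\rho,L,d)$ be the same supremum without substitution.

## 3. Random Protection Levels

### 3.1. Algorithm Overview

The algorithm takes a set $\mathcal S$ of admitted products and weights $a_j\in[1,\alpha]$ for $j\in\mathcal S$.

**Random Cutoff Algorithm.**

*Step 1.* Set $K=1+\lceil\log_2(\alpha L)\rceil$. Define prices $p_0=0$ and $p_k=2^{k-1}/L$ for $1\le k\le K$.

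*Step 2.* Draw independent exponential variables $\xi_{ik}$ of mean one, for every leg $i$ and $1\le k\le K$.

*Step 3.* Set $b_{ij}=0$ for $j\notin\mathcal S$. For $j\in\mathcal S$, set
$$b_{ij}=\frac{x_i}{K}\min\big(\{k:a_j\xi_{ik}\le p_k-p_{k-1}\}\cup\{K\}\big).$$

All draws are made before booking starts, and the limits are nondecreasing in the weight. Note also that $p_K\ge\alpha$.

We say that leg $i$ *passes mark* $k$ when its load reaches $kx_i/K$. This mark *strikes* product $j\in\mathcal S$ if $i\in A_j$ and $a_j\xi_{ik}\le p_k-p_{k-1}$. An admitted product is open exactly when no passed mark has struck it and none of its legs is full.

Let $k_i$ be the number of marks passed on leg $i$, and let $P_j=\sum_{i\in A_j}p_{k_i}$. At any fixed load vector, product $j$ escapes all strikes with probability
$$\prod_{i\in A_j}e^{-p_{k_i}/a_j}=e^{-P_j/a_j}.$$
So the legs respond to the sum of their prices, although none of them knows it.

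The actual loads depend on the draws, and customers move toward whichever products happen to stay open. Appendix A controls both effects with a supermartingale.

To handle general lists we also use a random *fare floor*. Let $f_1<f_2<\cdots$ be the distinct fares, put $f_0=0$, and define the Ball–Queyranne constant
$$\Delta=\sum_s\frac{f_s-f_{s-1}}{f_s}\le1+\ln\rho.$$
The floor $\theta$ has the distribution
$$\mathrm P(\theta=f_s)=\frac{f_s-f_{s-1}}{\Delta f_s}.\tag{2}$$

### 3.2. Performance Guarantee

Define $C(\alpha)=4K\ln(2eKd)$, with $K$ as in Step 1. The next theorem needs no relation among $\rho$, $L$ and $d$.

**Theorem 1.** *On every network there are random policies $\pi_1$ and $\pi_2$, which use the fare indexing and do not depend on demand, with the following properties.*

*(a) If the fares within each list of $\omega$ differ by a factor of at most $\sigma$, then*
$$H(\omega)\le(\sigma+C(\rho))\,\mathrm E[R(\pi_1,\omega)].$$

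*(b) For every sample path $\omega$,*
$$H(\omega)\le\Delta\,(1+\min\{L,C(1)\})\,\mathrm E[R(\pi_2,\omega)].$$

*Consequently, for any distribution over the respective sample paths, some deterministic protection levels for the fare indexing earn $\mathrm E[H]$ to within the same factor.*

**Proof.** Fix $\omega$ and an optimal solution $z$ of (1), with $z_{tj}=0$ for $j\notin l_t$. Run the algorithm, and use a star for values at the end of booking. Let $s_j$ be the sales of product $j$, and put
$$W=\sum_{j\in\mathcal S}a_js_j,\qquad \Pi=\sum_i x_ip_{k_i^*}.$$
Suppose the weights of the admitted products on any one list differ by a factor of at most $\sigma$. We claim that
$$\sum_t\sum_{j\in\mathcal S}a_jz_{tj}\le(\sigma+C(\alpha))\,\mathrm E[W].\tag{3}$$

A customer who lists a product $j$ that is open at the end is fully served, and each unit she buys has weight at least $a_j/\sigma$. The products open at the end therefore contribute at most $\sigma W$ to the left side of (3).

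An admitted product that is closed has been struck or has a full leg. By Lemma A1, the first event has probability at most $\mathrm E[P_j^*]/a_j$. The same holds for the second, because it implies $P_j^*\ge p_K\ge a_j$. By the capacity constraints in (1), the expected contribution of the closed products is at most
$$2\,\mathrm E\Big[\sum_t\sum_{j\in\mathcal S}z_{tj}P_j^*\Big]\le2\,\mathrm E[\Pi].$$
Lemma A2 gives $2\,\mathrm E[\Pi]\le C(\alpha)\mathrm E[W]$, which proves (3).

For (a), admit all products and take $a_j=r_j$ and $\alpha=\rho$.

For (b), draw $\theta$ from (2), admit the products with $r_j\ge\theta$, and take all weights equal to one. Given $\theta$, inequality (3) holds with the factor $1+C(1)$. If $L<C(1)$, use instead the limits $b_{ij}=x_i$ for admitted products. Every closed admitted product then uses a full leg, and the full legs have total capacity at most $LW$. So (3) holds with the factor $1+L$.

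Each unit sold earns at least $\theta$. With $c=1+\min\{L,C(1)\}$, it follows that
$$\mathrm E[R(\pi_2,\omega)]\ge\frac1{c\Delta}\sum_s(f_s-f_{s-1})\sum_t\sum_{j:\,r_j\ge f_s}z_{tj}=\frac{H(\omega)}{c\Delta}.$$

Finally, average over $\omega$. Some realization of the random policy is at least as good as the average. □

The theorem has two practical consequences. First, it covers indivisible unit requests when capacities are integers of size at least $K$. Round each capacity down to a multiple of $K$. This at most halves $H$ and makes every limit an integer.

Second, good deterministic levels are easy to generate. Let $\Lambda$ be the factor in the theorem. Since $g(\pi)\le\mathrm E[H]$, one draw satisfies $g(\pi)\ge\mathrm E[H]/(2\Lambda)$ with probability at least $1/(2\Lambda)$. Hence $\lceil2\Lambda\ln(1/\delta)\rceil$ draws contain such a policy with probability at least $1-\delta$. These draws can serve as starting points for a gradient method.

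### 3.3. Comparison with Bid Prices

The following benchmark is the argument of Awerbuch et al. (1993), with a fare floor added.

**Proposition 1.** *Take $\alpha=\rho$. Suppose all $q_t=1$ and all capacities are multiples of $K$. Offer customer $t$ the products with $P_j<r_j$ and $r_j\ge\theta_t$, where the $\theta_t$ are independent draws from (2). On every sample path, the expected revenue is at least $H/(\Delta+2K)$. Without substitution, the same rule with no floor earns at least $H/(1+2K)$.*

**Proof.** The rule is feasible because $p_K\ge\rho$. Under the charges defined in the proof of Lemma A2, a sale of $j$ is charged at most $P_j+1\le2r_j$. Thus $\Pi$ is at most $2K$ times the revenue.

Let $z$ solve (1). The pairs $(t,j)$ with $P_j\ge r_j$ on the arrival of $t$ contribute at most $\Pi$ to its value. For any other pair with $j\in l_t$, the expected revenue from customer $t$, given the past, is at least $\mathrm E[\theta_t\mathbf I\{\theta_t\le r_j\}]=r_j/\Delta$. With no substitution and no floor, it equals $r_j$. Summing and using $\sum_jz_{tj}\le1$ proves both claims. □

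## 4. Worst-Case Examples

We now show that no choice of indexing does much better. In the examples, a random set of legs becomes congested. Any policy that keeps typical itineraries open must also leave open some itineraries that consist largely of congested legs, and early demand finds them.

Fix integers $G\ge2$ and $J\ge1$, and put
$$D=G^2J,\qquad \mu=\frac{8\ln D}{G},\qquad M=D^{12G}.$$
We assume
$$\mu\le1.\tag{4}$$

Let $V$ be the union of $G$ disjoint sets $V_1,\ldots,V_G$ of $M$ vertices each. A *tuple* consists of one vertex from each set. Let $U$ contain each vertex independently with probability $\mu$. Call a tuple *hot* if at least $G/2$ of its vertices lie in $U$. For $w\in[0,1]$, write $\hat w=\lceil Dw\rceil/D$.

**Lemma 1.** *There is a family $\mathcal E$ of $M^4$ tuples, with repetitions allowed and each vertex in at most $2M^3$ of them, that has the following property.*

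*Fix any numbers $b_{ie}$ for $e\in\mathcal E$ and $i\in e$. Let $w\in[0,1]^V$ depend on $U$ in any way. Suppose that, almost surely, every hot $e\in\mathcal E$ has a vertex with $w_i\ge b_{ie}$. Call $e$ clear if $\hat w_i<b_{ie}$ for all $i\in e$. Then the expected fraction of clear tuples in $\mathcal E$ is at most $3/D$.*

The proof is in Appendix B.

**Example 1 (equal fares).** Take a complete binary tree with depths $0,\ldots,J-1$. There is a leg $(i,u)$ of capacity one for every vertex $i\in V$ and leaf $u$. There is a product $(e,v)$ for every $e\in\mathcal E$ and tree node $v$. It uses the legs $(i,u)$ with $i\in e$ and $u$ in the subtree of $v$, and its fare is $r_v=1$. Thus $L=G2^{J-1}$, and each leg serves at most $2JM^3\le D^{48G}$ products.

To generate demand, draw $U$ and an independent depth $\tau$, with $\mathrm P(\tau=k)=\gamma2^{-k}$ for a normalizing constant $\gamma$. Customers arrive in two stages.

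1. For $k=0,\ldots,\tau$ in order, each node $v$ of depth $k$, and each hot $e$, a *bulk* customer requests one unit of $(e,v)$.
2. For each node $v$ of depth $\tau$ and each $e\in\mathcal E$, a *light* customer requests $1/(2M^3)$ units of $(e,v)$.

**Example 2 (unequal fares).** Replace the binary tree by a path with depths $0,\ldots,J-1$, and give the node $v$ of depth $k$ the fare $r_v=2^k$. Everything else is unchanged. Now $L=G$ and $\rho=2^{J-1}$.

**Proposition 2.** *Put $h=\gamma JM/2$ and $\beta=GJ/(80\ln D)$. In both examples, $\mathrm E[H]\ge h$, and $g(\pi)\le h/\beta$ for every virtual nesting policy $\pi$.*

**Proof.** In both examples, if $v$ has depth $k$, then $2^{-k}r_v$ is the fraction of leaves in its subtree. The light customers can all be served, so $H\ge2^\tau M/2$ and $\mathrm E[H]\ge h$.

*Bulk revenue.* Let $s_v$ be the bulk sales at node $v$ when $\tau=J-1$. The same sales occur whenever $\tau$ is at least the depth of $v$.

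Fix a leaf $u$. Each bulk unit sold at a node on the path to $u$ uses at least $G/2$ of the legs $(i,u)$ with $i\in U$. The sum of $s_v$ along this path is therefore at most $2|U|/G$, whose mean is $2\mu M$. Since $\mathrm P(\tau\ge k)\le2\gamma2^{-k}$, averaging over leaves bounds the expected bulk revenue by $4\gamma\mu M$.

*Light revenue.* Condition on $\tau=k$, and fix a node $v$ of depth $k$. For each $i$, every requested product uses either all or none of the legs $(i,u)$ in the subtree of $v$. These legs therefore have a common load at all times. Let $w_i$ be its value after the bulk stage, and let $b_{ie}$ be the smallest limit of $(e,v)$ on these legs.

The bulk customers leave every hot product at $v$ closed, so Lemma 1 applies. The expected light sales of clear tuples at $v$ are at most $(3/D)(M/2)$.

Assign every other tuple $e$ to a vertex $i\in e$ with $b_{ie}\le\hat w_i$. The tuples assigned to $i$ together sell at most $\hat w_i-w_i\le1/D$. The expected light sales at $v$ are thus at most
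$$\frac{3M}{2D}+\frac{GM}{D}\le\frac{2M}{GJ}.$$

Weighting by fares and by the probabilities of the depths, the expected light revenue is at most $2\gamma M/G\le\gamma\mu M$. Hence $g(\pi)\le5\gamma\mu M=h/\beta$. □

**Example 3 (buy-down).** This example multiplies the loss by the number of fare levels. It starts from a *base instance with factor $\beta$*. By this we mean a network with unit fares and finitely many sample paths such that, for some $h>0$,
$$\mathrm E[H]\ge h,\qquad \sup_\pi g(\pi)\le h/\beta,\qquad \mathrm E[Q]\le5h,$$
where $Q(\omega)=\sum_tq_t$. One unit-capacity leg, one product and one unit request form a base instance with $\beta=1$.

Example 1 gives another. Replace the bulk customers at each node by one customer who wants $M$ units and lists all hot products at that node. She leaves them all closed, because selling $M$ units would fill every leg of $V_1$ in the subtree. The proof of Proposition 2 is unchanged. Now $Q\le5\cdot2^\tau M/2$, so $\mathrm E[Q]\le5h$.

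Let the base instance have $n_0$ products, and let $\bar Q=\max_\omega Q(\omega)$. For an integer $F\ge1$, put
$$N=\lceil\beta F\rceil,\qquad \kappa=\lceil N^2n_0\bar Q/h\rceil.$$
Take $F$ disjoint copies of the base network. Copy $s$ has fare $N^{2(s-1)}$, and its capacities are multiplied by $v_s=\kappa^{F-s}$. The parameters $L$ and $d$ do not change, and $\rho=N^{2(F-1)}$.

To generate demand, choose $s$ with probability $\zeta/(N^{2(s-1)}v_s)$, where $\zeta$ is a normalizing constant. Independently draw a base path $\omega$ and a uniform $a\in\{0,\ldots,N-1\}$. Let the *prefix* be a fixed list of all products in copies $1,\ldots,s-1$.

If $a>0$, a first customer wants $aQ(\omega)v_s$ units and lists only the prefix. Then the customers of $\omega$ arrive for copy $s$. Their quantities are multiplied by $v_s$, and the prefix is placed at the head of their lists.

**Proposition 3.** *The loss factor of Example 3 is at least $\beta F/12$.*

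**Proof.** In hindsight the prefix can be ignored, so $\mathrm E[H]\ge\zeta Fh$.

Fix a policy. Its limits on copy $s$, divided by $v_s$, define a policy for the base instance. Let $g_s\le h/\beta$ be the expected revenue of that policy. Let $S_s$ be the volume that a customer with unlimited demand would buy from the prefix for $s$. All lists begin with the same prefix. Thus the first $S_s$ units of demand go to cheaper copies, and all later demand finds the prefix closed.

Condition on $s$, and measure revenue in units of $N^{2(s-1)}v_s$. The cheaper copies earn at most $NQ/N^2$, whose mean is at most $5h/N$. For copy $s$ there are three cases.

- If $S_s\le aQv_s$, it faces exactly the scaled path $\omega$.
- If $S_s\ge(a+1)Qv_s$, it earns nothing.
- Otherwise it earns at most $Q$. Given $\omega$, this happens for at most one value of $a$.

It follows that
$$g(\pi)\le\zeta\sum_{s=1}^F\Big(\frac{10h}N+g_s\,\mathbf I\{S_s\le N\bar Qv_s\}\Big).\tag{5}$$

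Call copy $s$ *active* if $g_s>h/N$. No product sells more than its smallest limit, so an active copy has a product whose limits all exceed $v_sh/(Nn_0)$. This product is in the prefix for every $s'>s$, and closing it requires more than that volume of sales. Hence
$$S_{s'}>\frac{v_sh}{Nn_0}\ge N\bar Qv_{s'}.$$

Among the active copies, only the first can therefore have a nonzero indicator in (5). We conclude that $g(\pi)\le\zeta(11Fh/N+h/\beta)\le12\zeta h/\beta$. □

Together, the examples show that Theorem 1 is nearly best possible.

**Theorem 2.** *Let $2\le\rho\le d$ and $2\le L\le d$, and put $\ell=\ln\ln(16d)$. Then*
$$\ell^{-4}\lesssim\frac{\Gamma(\rho,L,d)}{\ln\rho\cdot\min\{L,\ \ln L\ln d\}}\lesssim1,\qquad \ell^{-3}\lesssim\frac{\Gamma_0(\rho,L,d)}{\min\{L\ln\rho,\ \ln(\rho L)\ln d\}}\lesssim1.$$

**Proof.** In this range, $\Delta\lesssim\ln\rho$, and $C(\alpha)\lesssim\ln(\alpha L)\ln d$ for $\alpha\in\{1,\rho\}$. Theorem 1 gives the upper bounds. The lower bounds follow from Propositions 2 and 3, with the parameters chosen in Appendix C. □

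The losses do not depend on divisibility. All capacities and quantities in the examples are rational. We may scale them to multiples of any given integer and split each customer into consecutive unit customers with the same list. The loss factor is unchanged, and Proposition 1 then applies.

**Corollary 1.** *For all large $G$, there are instances with unit requests and $d\le G^{144G}$ of the following two kinds.*

*(a) There is no substitution, and the bid-price control of Proposition 1 without a floor earns $\Omega(G/\ln G)$ times the expected revenue of every virtual nesting policy.*

*(b) Customers substitute, and the control with random floors earns $\Omega(G^2/\ln^2G)$ times the expected revenue of every virtual nesting policy.*

**Proof.** Take $J=G$, so that (4) holds for large $G$. In Example 1, the loss factor is $\Omega(G^2/\ln G)$ and $K=O(G)$. In Example 3 with this base and $F=G$, the loss factor is $\Omega(G^3/\ln G)$ and $\Delta+2K=O(G\ln G)$. □

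In terms of $d$, the factor in (a) is $\Omega(\log d/(\log\log d)^2)$.

## 5. Conclusions

In the sample path model with ranked preferences, virtual nesting has a polylogarithmic revenue guarantee on every network and for every demand distribution. Ranking products by fare is enough to obtain it. When $\rho$ and $L$ lie between $2$ and $d$, no indexing improves the worst-case order by more than a power of $\log\log d$. The remaining gap to bid-price control is real and grows without bound.

These are worst-case results, and the networks of §4 are far from airline schedules. For short itineraries, the elementary factor $(L+1)\Delta$ is smaller than our logarithmic one. The guarantee applies to the best protection levels and to our random construction. It does not apply to an arbitrary stationary point of a gradient method. We have not closed the doubly logarithmic gap in Theorem 2.

## Appendix A. Analysis of the Random Cutoffs

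Fix a sample path. List the marks in the order in which they are passed, breaking ties by leg number, and update the prices after each one. Whether there is a next mark, and which mark it is, depends only on the variables $\xi_{ik}$ of the marks already listed. Given these variables, the variable of the next mark is therefore exponential with mean one.

For $j\in\mathcal S$, let $Y_j$ be the value of $P_j/a_j$ just before the first mark that strikes $j$. If $j$ is never struck, let $Y_j=P_j^*/a_j$. Every unit of $j$ is sold while $P_j\le a_jY_j$.

**Lemma A1.** *For every $j\in\mathcal S$ and $\lambda\ge0$,*
$$e^{\lambda}\,\mathrm E[(Y_j-\lambda)^+]\le\mathrm P(j\text{ is struck})\le\mathrm E[P_j^*]/a_j.$$

**Proof.** Write $\varphi=P_j/a_j$. A mark that raises $\varphi$ by $\eta$ strikes $j$ with conditional probability $1-e^{-\eta}\le\eta$. Summing over the marks gives the second inequality.

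For the first, define $\psi(\varphi)=\mathrm E[(\varphi+\xi-\lambda)^+]$, where $\xi$ is exponential with mean one. Direct calculation gives
$$\psi(\varphi)=(\varphi-\lambda)^++\min\{1,e^{\varphi-\lambda}\}.\tag{A1}$$
Splitting on the event $\xi>\eta$ and using the memoryless property,
$$\psi(\varphi)\ge e^{-\eta}\psi(\varphi+\eta)+(1-e^{-\eta})(\varphi-\lambda)^+.\tag{A2}$$

Consider the process, indexed by marks, that equals $\psi(\varphi)$ until $j$ is struck and $(Y_j-\lambda)^+$ from then on. By (A2) it is a supermartingale. It has at most $mK$ steps and starts at $\psi(0)=e^{-\lambda}$. By (A1), its final value is at least
$$(Y_j-\lambda)^++e^{-\lambda}\mathbf I\{j\text{ is not struck}\}.$$
Taking expectations proves the claim. □

**Lemma A2.** $\mathrm E[\Pi]\le2K\ln(2eKd)\,\mathrm E[W]$.

**Proof.** Charge each unit sold on leg $i$ the amount $p_{k_i}+1/L$, using the current value of $k_i$. For $k\ge1$,
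$$p_k=1/L+\sum_{k'<k}p_{k'}.$$
Consecutive marks are $x_i/K$ units apart, so leg $i$ collects at least $x_ip_{k_i^*}/K$. The total charge is thus at least $\Pi/K$.

A unit of product $j$ is charged at most $P_j+1\le a_j(Y_j+1)$. Its sales are at most $\underline x_j=\min_{i\in A_j}x_i$. For $\lambda\ge0$, we obtain
$$\frac\Pi K\le(1+\lambda)W+\sum_{j\in\mathcal S}a_j\underline x_j(Y_j-\lambda)^+.$$
By Lemma A1, the expectation of the last sum is at most
$$e^{-\lambda}\,\mathrm E\Big[\sum_{j\in\mathcal S}\underline x_j\sum_{i\in A_j}p_{k_i^*}\Big]\le d\,e^{-\lambda}\,\mathrm E[\Pi].$$
Take $\lambda=\ln(2Kd)$ and rearrange. □

## Appendix B. Proof of Lemma 1

We first condition on a few vertices, so that the loads on most tuples become nearly independent. The argument has the higher-order form used by Manurangsi and Raghavendra (2017). We then show that independent loads cannot close all hot tuples while leaving many tuples clear.

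The *state* of vertex $i$ is $X_i=(\mathbf I\{i\in U\},\hat w_i)$, and $X_e$ denotes the vector of states on a tuple $e$. States lie in a set $\Sigma$ of size $2(D+1)\le D^2$. By (4),
$$G\ln|\Sigma|\le2G\ln D\le G^2/4\le D/4.$$
Also, $\mu/4\ge1/D$.

**Step 1: Choosing the family.** Let $\mathcal T$ be the set of all tuples. We require the following *sampling property*. For every map $\chi:V\to\Sigma^2$ and every $\mathcal A\subseteq(\Sigma^2)^G$, the fractions of tuples with $\chi(e)\in\mathcal A$ in $\mathcal E$ and in $\mathcal T$ differ by at most $1/M$.

Since $|\Sigma|^{2G}\le M$, there are at most $(2M)^M$ pairs $(\chi,\mathcal A)$. Draw $M^4$ tuples independently and uniformly. By Hoeffding's inequality, each pair fails with probability at most $2e^{-2M^2}$. The union bound is less than one, so a suitable family exists.

Applying the property to a map that singles out one vertex shows that each vertex lies in at most a fraction $2/M$ of $\mathcal E$.

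**Step 2: Conditioning.** Draw tuples $e^1,e^2,\ldots$ uniformly from $\mathcal T$, independently of each other and of $X$. Let $Z_t=(X_{e^1},\ldots,X_{e^t})$. Entropies are computed with these tuples fixed. For $e=(i_1,\ldots,i_G)$, define
$$T_t(e)=\sum_{s=1}^G I\big(X_{i_s};\,X_{i_1},\ldots,X_{i_{s-1}}\mid Z_t\big).$$

If $e$ is uniform in $\mathcal T$, then $(i_1,\ldots,i_{s-1})$ is independent of $i_s$ and is distributed as the first $s-1$ entries of $e^{t+1}$. The average of the $s$th term is therefore at most the average, over $i\in V_s$ and the drawn tuples, of
$$I(X_i;X_{e^{t+1}}\mid Z_t)=\operatorname{Ent}(X_i\mid Z_t)-\operatorname{Ent}(X_i\mid Z_{t+1}).$$

Summed over $s$ and over $0\le t<\sqrt M$, these averages telescope to at most $G\ln|\Sigma|\le D/4$. We can thus fix $t<\sqrt M$ and the drawn tuples so that $Z=Z_t$ satisfies
$$\operatorname*{avg}_{e\in\mathcal T}T_t(e)\le\frac D{4\sqrt M},\qquad \operatorname{Ent}(Z)\le\frac{D\sqrt M}4.\tag{B1}$$

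Let $\nu$ be the conditional law of $X$ given $Z$, and let $\nu'$ be the product of its one-vertex marginals. Write $\nu_e$ and $\nu'_e$ for their marginals on $e$. The quantity $T_t(e)$ is the expected relative entropy of $\nu_e$ with respect to $\nu_e'$. Pinsker's inequality gives
$$\mathrm E\operatorname*{avg}_{e\in\mathcal T}\|\nu_e-\nu'_e\|_2^2\le\frac D{2\sqrt M}.$$

**Step 3: Passing to the family.** Given $Z$, draw $X^1,X^2$ from $\nu$ and $X^3,X^4$ from $\nu'$, all independently. Then
$$\|\nu_e-\nu'_e\|_2^2=\mathrm P(X^1_e=X^2_e)-2\,\mathrm P(X^1_e=X^3_e)+\mathrm P(X^3_e=X^4_e).$$

Each realized pair of state vectors is a map $V\to\Sigma^2$. By the sampling property, the averages of this expression over $\mathcal E$ and over $\mathcal T$ differ by at most $4/M$. Its expected average over $\mathcal E$ is hence at most $D/\sqrt M=D^{1-6G}$. Since $|\Sigma|^{G/2}\le D^G$, the Cauchy–Schwarz inequality yields
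$$\mathrm E\operatorname*{avg}_{e\in\mathcal E}\|\nu_e-\nu'_e\|_1\le D^{1/2-2G}\le D^{-G-1}.\tag{B2}$$

**Step 4: Exceptional vertices.** Call $i$ *exceptional* if $\mathrm P(i\in U\mid Z)<\mu/2$. Pinsker's inequality gives
$$I(\mathbf I\{i\in U\};Z)\ge\frac{\mu^2}{2}\,\mathrm P(i\text{ is exceptional}).$$
The indicators of $U$ are independent, so these mutual informations sum to at most $\operatorname{Ent}(Z)$. By (B1) and Step 1, the expected fraction of $\mathcal E$ containing an exceptional vertex is at most
$$\frac2M\cdot\frac2{\mu^2}\cdot\frac{D\sqrt M}4\le\frac{D^3}{\sqrt M}\le\frac1D.\tag{B3}$$

**Step 5: The remaining tuples.** Fix a value of $Z$ of positive probability and a tuple $e\in\mathcal E$ with no exceptional vertex. We claim that
$$\nu_e(\text{clear})\le\frac1D+D^G\|\nu_e-\nu'_e\|_1.\tag{B4}$$

This is immediate if $\nu'_e(\text{clear})\le1/D$, so suppose otherwise. Then each event $\hat w_i<b_{ie}$, for $i\in e$, has conditional probability greater than $1/D$. Let
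$$B=\{i\in e:\ \mathrm P(i\in U,\ \hat w_i<b_{ie}\mid Z)\ge\mu/4\}.$$
A vertex $i\in e\setminus B$ is not exceptional, so it satisfies $\hat w_i\ge b_{ie}$ with conditional probability at least $\mu/4$. If $|B|<G/2$, then
$$\nu'_e(\text{clear})\le(1-\mu/4)^{G/2}\le e^{-\mu G/8}=1/D,$$
which is a contradiction. Hence $|B|\ge G/2$.

Under $\nu_e'$, the tuple is therefore both clear and hot with probability at least $(\mu/4)^{|B|}D^{-(G-|B|)}\ge D^{-G}$. Under $\nu_e$ this event has probability zero, by the hypothesis and $\hat w_i\ge w_i$. Thus $\|\nu_e-\nu_e'\|_1\ge D^{-G}$, and (B4) holds.

Averaging (B4) and using (B2) and (B3) bounds the expected fraction of clear tuples by $3/D$. □

## Appendix C. Parameters for Theorem 2

Set
$$G=\max\Big\{1,\ \min\Big\{L,\Big\lfloor\frac{\ln d}{192\,\ell}\Big\rfloor\Big\}\Big\}.$$
Then $\ln G\le\ell$, and either $G=L$ or $G\gtrsim(\ln d)/\ell$. For $J\le1+\log_2d$, we have $\ln(G^2J)\le4\ell$.

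Call such a $J$ *admissible* if $G\ge2$ and (4) holds. If $J$ is admissible, then $D^{48G}\le d$, so the examples respect the bound on products per leg. If it is not admissible, then $G<32\ell$.

*Equal fares.* Take $J=1+\lfloor\log_2(L/G)\rfloor$. Since $J\gtrsim(\ln L)/\ell$, we have $GJ\gtrsim\min\{L,\ln L\ln d\}/\ell^2$. If $J$ is admissible, Example 1 has the factor
$$\beta\gtrsim\min\{L,\ln L\ln d\}/\ell^3.\tag{C1}$$

Suppose $J$ is not admissible. If $G=L$, then $J=1$ and $L<16\ln L$. If $G<L$, then $\ln d\lesssim\ell^2$. In both cases $L$ is bounded by an absolute constant, and the one-product instance with $\beta=1$ satisfies (C1). Thus (C1) is always a lower bound on $\Gamma_0$, and it is attained by a base instance with $\beta\le GJ$.

*Preference lists.* Apply Example 3 to this base instance with $F=1+\lfloor c\ln\rho/\ell\rfloor$, where $0<c\le1$. We have $\ln N\le\ln(GJF)\lesssim\ell$. So $N^{2(F-1)}\le\rho$ for a sufficiently small absolute constant $c$. Since $F\gtrsim(\ln\rho)/\ell$, Proposition 3 and (C1) give the lower bound on $\Gamma$.

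*No substitution.* Take $J=1+\lfloor\log_2\rho\rfloor$. If it is admissible, Example 2 gives $\Gamma_0\gtrsim GJ/\ell$.

Otherwise use the single-leg construction of Ball and Queyranne (2009). The leg has capacity one, and unit requests arrive at fares $1,2,\ldots,2^\tau$, with $\tau$ as in Example 1. There are $J\le d$ products, $\mathrm E[H]=\gamma J$, and every policy earns at most $2\gamma$. Since $G<32\ell$, we again have $\Gamma_0\gtrsim GJ/\ell$. In both cases,
$$\Gamma_0\gtrsim\ln\rho\cdot\min\{L,\ln d\}/\ell^2.\tag{C2}$$

If $L\le\ln d$, then (C2) is the required bound. If $\ln d<L\le\ln L\ln d$, then $\ln L\lesssim\ell$, so $\ln(\rho L)\lesssim\ell\ln\rho$, and (C2) again suffices. In the remaining case, averaging (C1) and (C2) gives $\Gamma_0\gtrsim\ln(\rho L)\ln d/\ell^3$. □
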